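\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The polynomials of extended cyclic reduction]{A short proof of the eigenpolynomial theorem for the extended cyclic reduction algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{extended cyclic reduction algorithm, tridiagonal matrix, principal submatrix, eigenpolynomial, three-term recurrence}
\subjclass[2020]{Primary 65F05, 15A15}

\begin{abstract}
Diao, Hu and Ma proved that the polynomials $B_i^{(r)}$ of Swarztrauber's extended cyclic reduction algorithm, for a separable block-tridiagonal system with $2^k-1$ block rows, are up to sign the characteristic polynomials of principal submatrices of a tridiagonal matrix. This paper gives a short proof of their theorem for arbitrary scalar coefficients. The key step is to substitute one solution of the homogeneous equations into the reduced equation. The only determinant identity used is the expansion along the last row.
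\end{abstract}

\maketitle

\section{Introduction}

Discretizing a separable elliptic equation on a rectangle leads to a block-tridiagonal system
\begin{align}\label{system}
 a_i u_{i-1}+(B+b_iI)u_i+c_iu_{i+1}=y_i,\qquad i=1,2,\ldots,n,
\end{align}
where $B$ is a square matrix, $a_i,b_i,c_i$ are scalars, and $a_1=c_n=0$. Cyclic reduction \cite{BGN} is a classical direct method for the constant-coefficient case. Swarztrauber \cite{Sw} carried it over to variable coefficients, and his extended cyclic reduction (ECR) algorithm is implemented in FISHPACK \cite{SS}.

For $n=2^k-1$, the diagonal blocks after $r$ steps of the ECR algorithm are polynomials $B_i^{(r)}$ in $B$. They are given by a nonlinear recurrence and are stored through their zeros. Let $\mathcal R_n$ be the tridiagonal matrix formed from the scalars $a_i,b_i,c_i$. The main theorem of Diao, Hu and Ma \cite[Theorem 3.1]{DHM} states that $(-1)^rB_i^{(r)}$ is the eigenpolynomial, that is, the characteristic polynomial, of a principal submatrix of $-\mathcal R_n$. Their study of the zeros and their forward error analysis both rest on it.

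The proof in \cite{DHM}, the only earlier proof known to me, checks that the eigenpolynomials satisfy the nonlinear recurrence. It needs a quadratic identity between minors, proved by a separate induction \cite[Lemma 3.1]{DHM}, an expansion of a product of three determinants, and two further quadratic identities obtained from block determinants \cite[Appendix A]{DHM}. The quadratic identities are weighted forms of Euler's identity for continuants \cite[Section 6.7]{GKP}. Quoting them would shorten that proof, but it would still depend on them.

The aim of this paper is a proof that needs none of these steps. It rests on two observations:
\begin{enumerate}
\item[(i)] A reduced equation is a linear combination of original equations. Its homogeneous form therefore holds for every solution of their homogeneous forms.
\item[(ii)] For a solution that vanishes at the leftmost of its three unknowns, the reduced equation has only two terms. The polynomial $B_i^{(r)}$ can be read off from them.
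\end{enumerate}

The ingredients are old. Lemma \ref{lem} below belongs to Swarztrauber's construction, as presented in \cite[Section 3.1]{DHM}, and its short proof is included. Solving a three-term recurrence by leading principal minors is the standard device for eigenvectors of tridiagonal matrices \cite[Chapter 5]{Wi}. Propagating a solution from one end is also the principle of the marching algorithms of Bank and Rose \cite{BR} and Bank \cite{Ba}. Moreover, as I recall, the FISHPACK routine \texttt{COMPB} already obtains the zeros from a tridiagonal eigenvalue solver, so the statement may have been known in practice before \cite{DHM}; I have not re-examined that code. The contribution here is only the proof.

The paper is organized as follows. Section 2 recalls one step of cyclic reduction. Section 3 defines the ECR polynomials and proves the theorem. Section 4 deduces that their zeros are real and simple when the coefficients are real and all products $a_{j+1}c_j$ are positive. The error analysis of \cite{DHM} is not revisited.

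\section{Cyclic reduction}

Let $h$ be a positive integer, and consider three linear forms with coefficients in a field,
\begin{align*}
 E_j=A_ju_{j-h}+B_ju_j+C_ju_{j+h},\qquad j=i-h,\ i,\ i+h.
\end{align*}
One step of cyclic reduction combines them so that $u_{i-h}$ and $u_{i+h}$ cancel:
\begin{align}\label{elim}
 A_iB_{i+h}E_{i-h}-B_{i-h}B_{i+h}E_i+C_iB_{i-h}E_{i+h}
 =\widehat A_iu_{i-2h}+\widehat B_iu_i+\widehat C_iu_{i+2h},
\end{align}
where
\begin{align}\label{hats}
\begin{split}
 \widehat A_i&=A_iB_{i+h}A_{i-h},\\
 \widehat B_i&=A_iB_{i+h}C_{i-h}-B_{i-h}B_{i+h}B_i+C_iB_{i-h}A_{i+h},\\
 \widehat C_i&=C_iB_{i-h}C_{i+h}.
\end{split}
\end{align}

\section{The extended cyclic reduction algorithm}

Let $n=2^k-1$ with $k\ge1$, and put
\begin{align*}
\mathcal R_n=
\begin{bmatrix}
 b_1&c_1&&\\
 a_2&b_2&\ddots&\\
 &\ddots&\ddots&c_{n-1}\\
 &&a_n&b_n
\end{bmatrix}.
\end{align*}
Write $\mathcal R_n[s:t]$ for the principal submatrix with indices $s,\ldots,t$. An empty determinant or product equals $1$.

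\subsection{Brief overview of the algorithm}

The ECR algorithm repeats the step \eqref{elim} and divides by a common factor each time. All its blocks are functions of $B$, so we replace $B$ by a variable $x$ and work with the scalar functions that represent them. The indices that remain at level $r$ form the set
\begin{align*}
 \mathcal I_r=\{2^r,\,2\cdot2^r,\ldots,(2^{k-r}-1)\cdot2^r\},\qquad 0\le r\le k-1.
\end{align*}
The initial values are
\begin{align*}
 A_i^{(0)}=a_i,\qquad B_i^{(0)}=x+b_i,\qquad C_i^{(0)}=c_i,
\end{align*}
and $B_j^{(-1)}=1$ for every subscript $j$, integer or not. For $0\le r\le k-2$, $h=2^r$ and $i\in\mathcal I_{r+1}$, form \eqref{hats} from the coefficients of level $r$. The next level is determined by
\begin{align}\label{ECR}
 \mathcal D_i^{(r+1)}\cdot\big(A_i^{(r+1)},B_i^{(r+1)},C_i^{(r+1)}\big)
 =\big(\widehat A_i,\widehat B_i,\widehat C_i\big),\qquad
 \mathcal D_i^{(r+1)}=B_{i-h/2}^{(r-1)}B_{i+h/2}^{(r-1)}.
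\end{align}
This is the recurrence of \cite[Section 3.1]{DHM}. We call level $r$ \emph{defined} if no divisor $\mathcal D_j^{(s)}$ with $1\le s\le r$ is the zero function. Its coefficients are then rational functions. That every level is defined and consists of polynomials will be part of Theorem \ref{main}.

With $h=2^r$, the left-hand side of equation $i$ at level $r$ is
\begin{align*}
 E_i^{(r)}(u)=A_i^{(r)}u_{i-h}+B_i^{(r)}u_i+C_i^{(r)}u_{i+h}.
\end{align*}
We regard it as a linear form in scalar unknowns $u_0,\ldots,u_{n+1}$, with no boundary conditions imposed.

\subsection{Results on the matrix polynomial $B_i^{(r)}$}

The following lemma holds for $a_j,b_j,c_j$ in any field.

\begin{lemma}\label{lem}
Suppose that level $r$ is defined. Let $h=2^r$ and $i\in\mathcal I_r$. Then $E_i^{(r)}$ is a linear combination of the forms $E_j^{(0)}$ with $|j-i|<h$, and
\begin{align}\label{AC}
 A_i^{(r)}=a_{i-h+1}\cdots a_i\,B_{i+h/2}^{(r-1)},\qquad
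 C_i^{(r)}=c_i\cdots c_{i+h-1}\,B_{i-h/2}^{(r-1)}.
\end{align}
\end{lemma}

\begin{proof}
Both assertions are clear for $r=0$. The first passes from $r$ to $r+1$ by \eqref{elim}. For the second, \eqref{AC} at level $r$ gives, for $i\in\mathcal I_{r+1}$,
\begin{align*}
 \widehat A_i=a_{i-2h+1}\cdots a_i\,B_{i+h}^{(r)}\,\mathcal D_i^{(r+1)},\qquad
 \widehat C_i=c_i\cdots c_{i+2h-1}\,B_{i-h}^{(r)}\,\mathcal D_i^{(r+1)}.
\end{align*}
Division by $\mathcal D_i^{(r+1)}$ yields \eqref{AC} at level $r+1$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{DHM}}]\label{main}
Let $n=2^k-1$, and let $a_j,b_j,c_j$ be arbitrary real or complex numbers. For $0\le r\le k-1$ and $i\in\mathcal I_r$, put
\begin{align*}
 \mathcal R_i^{(r)}=-\mathcal R_n[i-2^r+1:i+2^r-1],\qquad
 f_i^{(r)}(x)=\det\big(xI-\mathcal R_i^{(r)}\big).
\end{align*}
Then every level is defined, its coefficients are polynomials in $x$, and
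\begin{align}\label{result}
 B_i^{(r)}=(-1)^rf_i^{(r)}.
\end{align}
Thus, for any square matrix $B$, the diagonal blocks of the ECR algorithm are $(-1)^rf_i^{(r)}(B)$.
\end{theorem}

\begin{proof}
First regard all of $a_j,b_j,c_j$, $1\le j\le n$, as independent indeterminates, so that we may divide by the $c_j$. We use induction on $r$. The case $r=0$ is the definition. Let $r\ge1$ and assume \eqref{result} at the lower levels. The divisors $\mathcal D_j^{(r)}$ are then monic in $x$, so level $r$ is defined.

Fix $i\in\mathcal I_r$, and put $h=2^r$ and $p=i-h$. Set $v_p=0$ and
\begin{align*}
 d_j=\det\big(xI+\mathcal R_n[p+1:j-1]\big),\qquad
 \pi_j=\prod_{\ell=p+1}^{j-1}(-c_\ell),\qquad
 v_j=\frac{d_j}{\pi_j}\qquad(p<j\le i+h).
\end{align*}
Expansion along the last row gives
\begin{align}\label{three}
 d_{j+1}=(x+b_j)d_j-a_jc_{j-1}d_{j-1}\qquad(p<j<i+h),
\end{align}
where the last term is absent for $j=p+1$. After division by $\pi_j$, this reads
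\begin{align*}
 -c_jv_{j+1}=(x+b_j)v_j+a_jv_{j-1}.
\end{align*}
Hence $E_j^{(0)}(v)=0$ for $|j-i|<h$. Since $v_{i-h}=0$, Lemma \ref{lem} gives
\begin{align*}
 0=E_i^{(r)}(v)=B_i^{(r)}v_i+c_i\cdots c_{i+h-1}\,B_{i-h/2}^{(r-1)}v_{i+h}.
\end{align*}
As $h$ is even, $c_i\cdots c_{i+h-1}=\pi_{i+h}/\pi_i$. Multiplying by $\pi_i$, we obtain
\begin{align*}
 B_i^{(r)}d_i=-B_{i-h/2}^{(r-1)}d_{i+h}.
\end{align*}
By definition $d_i=f_{i-h/2}^{(r-1)}$ and $d_{i+h}=f_i^{(r)}$, and by the induction hypothesis $B_{i-h/2}^{(r-1)}=(-1)^{r-1}d_i$. Cancelling the monic polynomial $d_i$ proves \eqref{result}.

It remains to substitute numbers for the indeterminates. By \eqref{result} and \eqref{AC}, all coefficients are polynomials over $\mathbb Z$ in $x$ and the indeterminates. The relations \eqref{ECR} are therefore polynomial identities and survive any substitution, including one in which some $a_j$ or $c_j$ vanish. The divisors remain monic in $x$, so these relations still determine each level uniquely from the preceding ones. This completes the proof.
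\end{proof}

\begin{remark}
The polynomial identities \eqref{ECR} also hold at $x=B$. If the recurrence is run on matrices, by inverting the $\mathcal D_i^{(r)}(B)$, it therefore produces the same blocks whenever these inverses exist. The polynomials themselves require no invertibility, symmetry or definiteness.
\end{remark}

\section{Zeros of the matrix polynomial $B_i^{(r)}$}

Theorem \ref{main} and a standard argument for tridiagonal matrices (see \cite[Chapter 5]{Wi}) recover the result on the zeros in \cite[Theorem 4.1 and Section 4.3]{DHM}.

\begin{theorem}
Let $\mathcal R_n$ be real, with $a_{j+1}c_j>0$ for $1\le j<n$. Then, for $0\le r\le k-1$ and $i\in\mathcal I_r$, the zeros of $B_i^{(r)}$ are real and simple. In particular, this holds when $\mathcal R_n$ is real symmetric with nonzero subdiagonal entries.
\end{theorem}

\begin{proof}
By \eqref{three}, the off-diagonal entries enter $f_i^{(r)}$ only through the products $a_{j+1}c_j$. We may thus replace both $a_{j+1}$ and $c_j$ by $\sqrt{a_{j+1}c_j}$. Then $\mathcal R_i^{(r)}$ is real symmetric, hence diagonalizable with real eigenvalues. It is tridiagonal with nonzero superdiagonal entries, so an eigenvector for a given eigenvalue is determined by its first component. Every eigenvalue is therefore simple, and \eqref{result} gives the assertion.
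\end{proof}

\end{document}
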